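# The Cost of Validating AI-Generated Regressors under Fixed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regressor is imputed from text or images, a sample of ground truth labels can correct the resulting bias. Applied regressions, however, often contain far more fixed effects than the researcher has labels. This paper determines how many labels are then needed, allowing arbitrarily unbalanced data and arbitrary patterns of imputation error. With $K$ fixed effects and $n$ independently annotated records, the minimax mean squared error is of order $1/n+K/n^2$. Under the best annotation design, the rate depends on the number of fixed effect dimensions. With one-way effects it is $1/n$. With two-way effects it is $\log(2+K/n)/n$, up to iterated logarithms, without any condition on how well the data are connected. With three-way effects it is again $1/n+K/n^2$, up to logarithms, even for the gravity specification. The upper bounds come from explicit designs. The lower bounds hold for binary labels and any fixed imputation accuracy, and those for the best design cover all sequential procedures.

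## 1 Introduction

Many regressors in empirical economics are now predictions made by neural networks from unstructured data. Carlson and Dell (2025) treat the true values of such variables as missing at random structured data (MARS). The researcher annotates a random subset of records and uses it to correct the imputations. Because the annotation probabilities are known, validity requires almost nothing of the network, and a modest annotation budget can support a very large dataset.

The regression theory behind this conclusion holds the number of controls fixed. Applications rarely look like this. Panels absorb firm and year effects, wage equations absorb worker and firm effects (Abowd et al., 1999), and gravity equations absorb origin-period, destination-period, and pair effects (Baier and Bergstrand, 2007). A study may have a million fixed effects and a thousand labels, so that most fixed effects are not represented in the annotated sample at all.

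This paper asks whether validation still works in that setting, and at what cost. The difficulty lies in one quantity: the part of the imputation error that the fixed effects absorb. A classifier that is consistently wrong about particular firms does little harm when firm effects are included, while one that errs idiosyncratically attenuates the coefficient. Isolated labels cannot tell the two apart.

The table below gives the order of the budget that is necessary and sufficient to bring the worst-case error below a small fixed tolerance, as the number $K$ of fixed effects grows. Theorem 1 gives the rates for every budget.

| Fixed effects | Independent annotation | Best design |
|---|---|---|
| One-way | $K^{1/2}$ | $1$ |
| Two-way | $K^{1/2}$ | $(\log K)^{1+o(1)}$ |
| Three-way or more | $K^{1/2}$ | $K^{1/2+o(1)}$ |

There are three main findings. First, every two-way regression can be validated cheaply, provided that records are annotated jointly. The design is built from heat flow on the graph whose vertices are the fixed effects and whose edges are the records. It requires no balance, short cycles, spectral gap, or bound on leverage. Its budget is exponentially smaller than the one that independent annotation needs in the worst case.

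Second, the logarithm cannot be removed. Two-way effects are strictly harder than one-way effects, and no fixed budget suffices for all two-way datasets.

Third, the gains from design end at three dimensions. Some unbalanced gravity panels require about $\sqrt K$ labels, however the records are chosen. Up to logarithms, three-way effects are as costly as $K$ completely arbitrary controls.

Section 2 discusses related work. Section 3 sets up the problem and states the main theorem. Section 4 constructs the annotation designs, Section 5 develops the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Literature

**Debiased inference with predictions.** Correction by a validation sample goes back to work on missing data and measurement error (Robins et al., 1994; Chen et al., 2005). Recent versions for machine learning predictions include Angelopoulos et al. (2023), Egami et al. (2023), Zrnic and Candès (2024), Kluger et al. (2025), and Carlson and Dell (2025). Their regression asymptotics take the dimension as fixed.

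**Validation in panels.** Griliches and Hausman (1986) explain how fixed effects aggravate measurement error. Two recent preprints are closest to our question. Nejatbakhsh et al. (2026) annotate entire units. The preprint arXiv:2612.33933 treats two-way panels by annotating randomly drawn rectangles of records. Both annotate records jointly, as we do. In general data, however, units may be too large to annotate, and a two-way layout need not contain a single rectangle. We are not aware of earlier rates that hold uniformly over layouts and match lower bounds for sequential designs.

**Quadratic functionals and many controls.** The rate $1/n+K/n^2$ is familiar from quadratic functional estimation (Robins et al., 2008; Kong and Valiant, 2018), and diagonal corrections are standard with many fixed effects (Kline et al., 2020). Our result on independent annotation adapts these ideas and serves as a benchmark. Jochmans and Weidner (2019) show that estimating two-way effects themselves depends on graph connectivity. Our bound for the slope does not.

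**Electrical flows.** The two-way projection is the transfer-current matrix of a graph. Schild et al. (2018) proved that its entrywise absolute value has operator norm $O(\log^2K)$. Gurel-Gurevich et al. (2026) improved this to the sharp $O(\log K)$, and we take from them the idea of controlling heat kernel gradients by entropy dissipation. Sampling entries of the matrix turns their bound into a risk of $\log^2K/n$. Theorem 2 improves on this by splitting the heat kernel and annotating sequentially. The Haar description of the diamond graphs in Section 5.2 appears in Dilworth et al. (2020).

**Query complexity.** The hard label distribution in Section 5.3 is a version of the Forrelation distribution of Aaronson and Ambainis (2018). What we add is its realization by a gravity layout of nearly linear size, in which the relevant labels carry a constant share of the residual variation. Related encodings of linear systems are used for computational hardness by Kyng and Zhang (2017) and Ding et al. (2022). Lemma 3 uses randomized stopping in the spirit of Rhee and Glynn (2015) and Lee and Valiant (2021). The last step in the proof of Theorem 3 follows the logic of gap-majority composition (Ben-David and Blais, 2020).

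## 3 Missing Structured Data with Fixed Effects

### 3.1 Modeling the Regression

There are $N$ records. Record $i$ has an outcome $y_i\in[-1,1]$, a ground truth regressor $x_i\in[0,1]$, and an imputation $\hat x_i\in[0,1]$. A *$q$-way layout* assigns to each record one level of each of $q$ factors. Cells may be empty or contain several records. Let $P$ be the orthogonal projection onto the span of the level indicators, and let $P^\perp=I-P$.

A *study* consists of a layout, $y$, and $\hat x$, all known to the researcher. The value $x_i$ is observed only if record $i$ is annotated. The target is the least squares coefficient that annotating every record would deliver:

$$\beta=\frac{\theta_{\rm num}}{\theta_{\rm den}},\qquad \theta_{\rm num}=\frac{x^\top P^\perp y}{N},\qquad \theta_{\rm den}=\frac{x^\top P^\perp x}{N}.$$

The records are held fixed, so all randomness comes from the annotation design. No model is imposed on the outcome.

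### 3.2 Assumptions

Fix $\delta\in(0,1]$ and $\gamma\in(0,1/8]$, and write $r=x-\hat x$.

**Assumption 1** (Imputation accuracy). $\|r\|^2\le\delta N$.

**Assumption 2** (Identifying variation). $\theta_{\rm den}\ge\gamma$.

For a binary classifier, $\delta$ bounds the error rate, and $\delta=1$ imposes no restriction. The errors may be related in any way to the outcome and the layout.

**Definition 1.** A *procedure* annotates records one at a time, stops, and reports $\hat\beta$. Each decision may depend on the study, earlier labels, and a random seed. It has *budget $n$* if the expected number of annotations is at most $n$ for every $x$ satisfying Assumptions 1 and 2. It uses *independent annotation* if the annotation indicators $A_i$ are independent Bernoulli$(\pi_i)$ variables, with $\pi$ determined by the study.

The minimax risk is

$$\mathcal R_q(n,K)=\sup_{\text{study}}\ \inf_{\text{procedure}}\ \sup_x\ E(\hat\beta-\beta)^2 .$$

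Here the study has a $q$-way layout with at most $K$ levels in total and any number of records, the procedure has budget $n$, and $x$ satisfies Assumptions 1 and 2. We write $\mathcal R_q^{\rm ind}(n,K)$ when the infimum is restricted to independent annotation.

### 3.3 The Cost of Validation

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $(\delta,\gamma,q)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put

$$\ell=\log(16+K/n).$$

**Theorem 1.** *For all integers $n\ge1$ and $K\ge2q$:*

*(a) For every $q\ge1$,*
$$\mathcal R_q^{\rm ind}(n,K)\asymp 1\wedge\Big(\frac1n+\frac K{n^2}\Big).$$

*(b) With one-way effects, $\mathcal R_1(n,K)\asymp 1/n$.*

*(c) With two-way effects,*
$$1\wedge\frac{\ell}{n(\log\ell)^3}\ \lesssim\ \mathcal R_2(n,K)\ \lesssim\ 1\wedge\frac{\ell\log\ell}{n}.$$

*(d) For every $q\ge3$,*
$$1\wedge\Big(\frac1n+\frac{K}{n^2\log^2K}\Big)\ \lesssim\ \mathcal R_q(n,K)\ \lesssim\ 1\wedge\Big(\frac1n+\frac K{n^2}\Big).$$

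When $K\lesssim n$, all four rates are $1/n$. They separate once fixed effects outnumber labels. Since the theorem holds for each fixed $\delta>0$, moving to a more accurate classifier changes only the constants.

## 4 Annotation Designs

We first isolate the part of the problem that involves the layout. Let

$$Q=r^\top Pr/N$$

be the imputation error absorbed by the fixed effects. Then

$$\begin{aligned}N\theta_{\rm num}&=\hat x^\top P^\perp y+\sum_ir_i(P^\perp y)_i,\\ N\theta_{\rm den}&=\hat x^\top P^\perp\hat x+\sum_i\big\{2r_i(P^\perp\hat x)_i+r_i^2\big\}-NQ.\end{aligned}\tag{1}$$

The two sums are finite-population versions of MARS mean functionals. Put $c_i=1+(P^\perp y)_i^2+(P^\perp\hat x)_i^2$, and note that $\sum_ic_i\le3N$.

**Lemma 1.** *Estimate the sums in (1) by inverse probability weighting, under independent annotation with $\pi_i\ge1\wedge(nc_i/N)$. Replace $Q$ by any estimator $\hat Q$, and set $\hat\beta=\hat\theta_{\rm num}/(\hat\theta_{\rm den}\vee\gamma)$. Under Assumptions 1 and 2,*

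$$E(\hat\beta-\beta)^2\le C\gamma^{-3}\big\{\delta/n+E(\hat Q-Q)^2\big\}.$$

It remains to estimate $Q$.

### 4.1 Independent Annotation

Write $\tilde r_i=A_ir_i/\pi_i$.

**Proposition 1.** *Let $P$ be any orthogonal projection of rank at most $K$, and let $\pi_i\ge1\wedge\max(n/N,\ nP_{ii}/K)$. Under Assumption 1,*

$$\hat Q=\frac1N\Big\{\tilde r^\top P\tilde r-\sum_iP_{ii}(1-\pi_i)\tilde r_i^2\Big\}$$

*is unbiased and has variance at most $\delta(9/n+2K/n^2)$.*

**Remark 1** (The usual correction). Debiasing each entry of the normal equations and then solving them amounts to estimating $Q$ by $\tilde r^\top P\tilde r/N$. With uniform annotation and equal leverages $K/N$, its bias is $(\|r\|^2/N)(K/n)(1-n/N)$. This exceeds the order $n^{-1/2}$ once $K$ is much larger than $\sqrt n$, if the error rate is fixed and $n\le N/2$.

### 4.2 Pair Annotation

Let $\kappa$ be the operator norm of the matrix $(|P_{ij}|)$, and let $S=\sum_{ij}|P_{ij}|$.

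**Proposition 2.** *Draw $(i,j)$ with probability $|P_{ij}|/S$, annotate both records, and set $T=(S/N)\,\mathrm{sgn}(P_{ij})r_ir_j$. Under Assumption 1, $ET=Q$, $|T|\le\kappa$, and $ET^2\le\kappa^2\delta$.*

For a one-way layout $P$ is nonnegative, so $\kappa=1$. The design draws a record uniformly and then draws a second record uniformly from the same group. Averaging $n$ pairs gives variance at most $\delta/n$. Complete balanced layouts are also easy. For example, the projection of a complete gravity panel is a signed sum of seven averaging operators, so $\kappa\le7$.

**Remark 2** (Finite-sample confidence sets). Average $n$ pairs to estimate $Q$. Estimate the sums in (1) by weighting $n$ independent draws with probabilities proportional to $\sqrt{c_i}$. After division by $N$, these weighted terms are bounded by $\sqrt3$ and $\sqrt{15}$. With $t=\sqrt{2\log(4/\alpha)/n}$, Hoeffding's inequality shows that

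$$\big\{b:\ |\hat\theta_{\rm num}-b\,\hat\theta_{\rm den}|\le t\,(2+(4+\kappa)|b|)\big\}$$

covers $\beta$ with probability at least $1-\alpha$ whenever $\beta$ is defined.

### 4.3 Two-Way Layouts

View the levels of a two-way layout as vertices and its records as edges. The next lemma writes $Q$ as an integral of squared contrasts. Each contrast has a concentrated part, which is cheap to sample directly, and a diffuse part, which one common sample estimates well.

**Lemma 2.** *For every two-way layout with at most $K$ levels and every $n$, there are a measure $d\omega$ and vectors $\psi_\omega=\phi_\omega+\chi_\omega\in\mathbb R^N$ such that*

$$\int\psi_\omega\psi_\omega^\top\,d\omega=\frac PN,\qquad\int\|\phi_\omega\|_1^2\,d\omega\le4\ell,\qquad N\int\|\chi_\omega\|^2\,d\omega\le2n .$$

The sampling weights have total mass of order $\ell$, whereas $Q\le1$. Most normalized contrasts must therefore be small. A sequential rule can abandon the small ones early without introducing bias.

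**Lemma 3.** *Let $J\ge1$ be an integer. There is a randomized rule that reads an iid stream with values in $[-1,1]$ and unknown mean $h$, and returns $T$ with*

$$ET=h^2,\qquad ET^2\le24(h^2+2^{-J}),\qquad E[\text{values read}]\le2+12J+8\cdot2^Jh^2 .$$

Put $G=\int\chi_\omega\chi_\omega^\top d\omega$ and $w_i=\int|\phi_{\omega,i}|\,\|\phi_\omega\|_1d\omega$. The design has four steps.

1. **Common sample.** Annotate independently with $\pi_i=1\wedge(n/N+nw_i/\ell+NG_{ii})$. Compute $k_\omega=\chi_\omega^\top\tilde r$ and $B=\sum_iG_{ii}(1-\pi_i)\tilde r_i^2$.

2. **Choice of a contrast.** Let $b_\omega=\|\phi_\omega\|_1+|k_\omega|$ and $\Lambda=\ell\vee\int b_\omega^2d\omega$. Draw $\omega$ from the measure $b_\omega^2d\omega/\Lambda$. With any remaining probability, use a stream of zeros in Step 3.

3. **Sequential annotation.** Generate independent stream values as follows. With probability $|\phi_{\omega,i}|/b_\omega$, annotate record $i$ and return $\mathrm{sgn}(\phi_{\omega,i})r_i$. With probability $|k_\omega|/b_\omega$, return $\mathrm{sgn}(k_\omega)$. Apply Lemma 3 with $\ell\le2^J<2\ell$.

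4. **Estimation.** Run Steps 2 and 3 independently $\lceil n/\log\ell\rceil$ times. Let $\hat Q$ be the average of $\Lambda T$, minus $B$.

**Theorem 2.** *Suppose $n\ge\ell$. For every two-way study with at most $K$ levels and every $x\in[0,1]^N$, this design annotates at most $Cn$ records in expectation, and*

$$E(\hat Q-Q)^2\le C\,\frac{\ell\log\ell}{n}.$$

## 5 Limits to Annotation Design

### 5.1 A Testing Argument

A *block* is a layout with $N_0$ records, projection $P_0$, and binary labels $z$. Its residual variance is

$$V=z^\top(I-P_0)z/N_0\in[0,1/4].$$

We turn a block into a study as follows. On the block, set $x=z$ and $\hat x=y=0$. Add $2\lceil1/\delta\rceil N_0$ records that share one new level of each factor. On these records let $x=\hat x=y$, equal to one on half of them and zero on the rest.

The *transcript* of a procedure consists of its seed and the labels it observes.

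**Lemma 4.** *Every $z$ yields an $x$ satisfying Assumptions 1 and 2. Let $\Pi_0,\Pi_1$ be distributions of $z$ with*

$$|E_1V-E_0V|\ge\Delta,\qquad \mathrm{Var}_0V\vee\mathrm{Var}_1V\le\Delta^2/128 .$$

*Consider a procedure with budget $n$. Suppose that the two laws of its transcript, or of its transcript stopped after $8n$ annotations, have Kullback–Leibler (KL) divergence at most $1/8$ in one direction. Then for some $z$, $|\hat\beta-\beta|\ge\delta\Delta/12$ with probability at least $1/8$.*

**Proposition 3.** *For every $q$, $\mathcal R_q(n,K)\gtrsim1/n$ and $\mathcal R_q^{\rm ind}(n,K)\gtrsim1\wedge(K/n^2)$.*

### 5.2 Two-Way Layouts

Let $L\ge4$ be even. For each binary string $v$ with $|v|\le L$, define a directed graph $H_v$ with a source and a sink. If $|v|=L$, it is a single edge. Otherwise it joins $H_{v0}$ and $H_{v1}$, in parallel if $|v|$ is even and in series if $|v|$ is odd. The edges of the *diamond graph* $H_\varnothing$ are indexed by the leaves of a binary tree of depth $L$.

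On this graph, fixed effects absorb the variation at every other depth of the tree. To hide which depths carry more variation, assign to each leaf $e$ the value

$$Z_e=\sum_{u\preceq e}\zeta_u+\epsilon_e ,$$

where $u$ ranges over the prefixes of $e$. All terms are independent centered Gaussians. The variables $\zeta_\varnothing$ and $\epsilon_e$ have variance one. For $|u|=j\ge1$, the variance of $\zeta_u$ depends on a *type*, $+$ or $-$:

$$t_j^\pm=\big(1\pm\tfrac12(-1)^j\big)/L .$$

Labels derived from the signs of $Z$ have expected residual variances that differ by a constant between the types. Nevertheless, each annotation says little about the type.

**Lemma 5.** *Any sequential rule that reads $\tau\le L$ of the values $Z_e$ has transcript laws satisfying*

$$\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)\le C\,\frac{(\log L)^3}{L}\,E_+\tau .$$

**Theorem 3.** $\mathcal R_2(n,K)\gtrsim1\wedge\ell/\{n(\log\ell)^3\}$.

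### 5.3 Three-Way Layouts

In a *gravity layout*, each record has an origin $i$, a destination $j$, and a period $t$. The three factors are $(i,t)$, $(j,t)$, and $(i,j)$. By choosing which pairs are observed in each period, we can make the residual variance depend on a Fourier transform of the labels.

Let $d=2^\lambda$ with $\lambda\ge2$ even, and index coordinates by $\mathbb F_2^{\lambda/2}\times\mathbb F_2^{\lambda/2}$. Define $U_{ij}=d^{-1/2}(-1)^{a\cdot b}$, where $(a,b)=i+j$.

**Lemma 6.** *The matrix $U$ is symmetric and orthogonal. There is a gravity block with at most $Cd\lambda$ records, each labeled by zero or by a specified coordinate of $z\in\{0,1\}^d$, for which $V=z^\top\Theta z$ with $\Theta$ symmetric and*

$$\Theta U=\Theta,\qquad\|\Theta\|_{\rm op}\le C/d,\qquad\mathrm{tr}\,\Theta\ge c .$$

**Theorem 4.** *For $q\ge3$, $\mathcal R_q(n,K)\gtrsim1\wedge K/(n^2\log^2K)$. For $q=3$, the bound holds with the supremum restricted to gravity layouts.*

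## 6 Conclusion

With many fixed effects, known annotation probabilities are not enough to make validation affordable. It also matters which records are annotated together. Pairs from the same group remove the cost of one-way effects, and a heat flow design makes the cost of any two-way layout nearly logarithmic. No comparable guarantee exists for three-way layouts. There the researcher must examine the layout, for example by computing $\kappa$ before annotating, or else make assumptions about how the imputations err.

Several questions remain open. The bounds leave a factor $(\log\ell)^4$ in the two-way case and $\log^2K$ in the three-way case. We have not determined the sharp dependence on $\delta$ as $\delta\to0$, and we count annotations but not computation. Finally, the lower bounds use constructed layouts. A characterization of the cost for each individual layout would be valuable.

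## 7 Appendix

### 7.1 Proofs of the Upper Bounds

Under independent annotation, write $\xi_i=\tilde r_i-r_i$. These variables are independent and centered, with variances $\sigma_i^2=r_i^2(1-\pi_i)/\pi_i$. Since $\pi_i\tilde r_i^2=r_i\tilde r_i$,

$$\xi_i^2-(1-\pi_i)\tilde r_i^2=-r_i\xi_i.\tag{2}$$

#### 7.1.1 Lemma 1

*Proof.* The squares of the summands in (1) are at most $c_ir_i^2$ and $5c_ir_i^2$. Records with $\pi_i=1$ contribute no variance, and the others have $1/\pi_i\le N/(nc_i)$. After division by $N$, the two weighted sums therefore have variances at most $\delta/n$ and $5\delta/n$.

By Cauchy–Schwarz, $|\beta|\le\gamma^{-1/2}$. Also,

$$\hat\beta-\beta=\frac{(\hat\theta_{\rm num}-\theta_{\rm num})-\beta\{(\hat\theta_{\rm den}\vee\gamma)-\theta_{\rm den}\}}{\hat\theta_{\rm den}\vee\gamma}.$$

Because $\theta_{\rm den}\ge\gamma$, truncating at $\gamma$ does not increase the error in $\hat\theta_{\rm den}$. The bound follows. □

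#### 7.1.2 Proposition 1

*Proof.* By (2),

$$N(\hat Q-Q)=\sum_i\{2(Pr)_i-P_{ii}r_i\}\xi_i+\sum_{i\ne j}P_{ij}\xi_i\xi_j .$$

The two sums are centered and uncorrelated. We have $\sigma_i^2\le N/n$ and $P_{ii}\sigma_i^2\le r_i^2K/n$. The first sum thus has variance at most $9\|r\|^2N/n$. Since $\sum_jP_{ij}^2=P_{ii}$, the second has variance

$$2\sum_{i\ne j}P_{ij}^2\sigma_i^2\sigma_j^2\le\frac{2N}n\sum_iP_{ii}\sigma_i^2\le\frac{2NK}{n^2}\|r\|^2 .\qquad\square$$

#### 7.1.3 Proposition 2

*Proof.* Unbiasedness is immediate. Testing $(|P_{ij}|)$ against the vector of ones gives $S\le\kappa N$, so $|T|\le\kappa$. Finally,

$$ET^2=\frac S{N^2}\sum_{ij}|P_{ij}|r_i^2r_j^2\le\frac{\kappa^2}N\sum_ir_i^4\le\kappa^2\delta.\qquad\square$$

#### 7.1.4 Lemma 2

*Proof.* Discard unused levels. For an edge $e$ joining level $a$ of the first factor to level $b$ of the second, let $\nabla f(e)=f(a)-f(b)$. The range of $P$ is the range of $\nabla$. Put

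$$\mu_v=\frac{\deg(v)}{2N},\qquad\mathcal E(f,g)=\frac1N\sum_e\nabla f(e)\nabla g(e).$$

Define $\mathcal L$ by $\langle f,\mathcal Lg\rangle_\mu=\mathcal E(f,g)$. Then $e^{-t\mathcal L}$ is the semigroup of a random walk that is reversible for the probability measure $\mu$. Hence $p_t^v=e^{-t\mathcal L}(1_v/\mu_v)$ is nonnegative and has $\mu$-mean one.

Take $\omega=(v,t)$ with $t>0$, and $d\omega=2\mu_v\,dt$. Set

$$\psi_\omega=\nabla p_t^v/N,\qquad\phi_\omega=\nabla(p_t^v\vee n)/N,\qquad\chi_\omega=\nabla(p_t^v\wedge n)/N .$$

Let $(\lambda_k,f_k)$ be an orthonormal eigensystem of $\mathcal L$ in $L^2(\mu)$. Then $p_t^v=\sum_ke^{-\lambda_kt}f_k(v)f_k$, so

$$\int\psi_\omega\psi_\omega^\top d\omega=\frac1{N^2}\sum_{\lambda_k>0}\frac{\nabla f_k\nabla f_k^\top}{\lambda_k}=\frac PN .$$

The last step holds because the vectors $\nabla f_k/\sqrt{N\lambda_k}$ form an orthonormal basis of the range of $\nabla$.

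Let $\Phi\ge0$ be continuously differentiable with $\Phi(0)=0$. The time derivative of $\int\Phi(p_t^v)d\mu$ is $-\mathcal E(p_t^v,\Phi'(p_t^v))$. Therefore

$$\int_0^\infty\mathcal E\big(p_t^v,\Phi'(p_t^v)\big)dt\le\mu_v\Phi(1/\mu_v).\tag{3}$$

First take $\Phi'(s)=s\wedge n$, so that $\Phi(s)\le ns$. Writing $p=p_t^v$, we have $N\|\chi_\omega\|^2\le\mathcal E(p,p\wedge n)$. Then (3) gives the bound on $\chi$.

Next take $\Phi'(s)=\log\{(s\vee n)/n\}$, so that $\Phi(s)\le s\log(1+s/n)$. For $s\ge s'\ge0$,

$$(s\vee n-s'\vee n)^2\le(s+s')(s-s')\log\frac{s\vee n}{s'\vee n}.$$

Indeed, both sides vanish if $s\le n$. Otherwise $s-(s'\vee n)$ is bounded both by $s-s'$ and by $s\log\{s/(s'\vee n)\}$. The sum of the two endpoint values of $p$, averaged over edges, equals $2$. Cauchy–Schwarz therefore gives $\|\phi_\omega\|_1^2\le2\mathcal E(p,\Phi'(p))$. By (3) and Jensen's inequality,

$$\int\|\phi_\omega\|_1^2d\omega\le4\sum_v\mu_v\log\Big(1+\frac1{n\mu_v}\Big)\le4\log(1+K/n).\qquad\square$$

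#### 7.1.5 Lemma 3

*Proof.* Set $s_0=1$. On reaching stage $j\in\{0,\dots,J\}$, read two fresh batches of size $2^j$, with means $u_j$ and $u_j'$. If $j<J$, put

$$s_{j+1}=s_j\wedge(u_j^2+u_j'^2+2^{-j}).$$

Continue with probability $s_{j+1}/s_j$, and otherwise return $T=0$. At stage $J$, return $T=u_Ju_J'/s_J$.

Imagine that all batches are generated in advance. Given the batches, stage $j$ is reached with probability $s_j$. The last two batches are independent of $s_J$. Thus $ET=h^2$ and

$$ET^2\le(h^2+2^{-J})^2E[1/s_J].$$

We always have $1/s_J\le2^J$. If $h\neq0$, then also

$$\frac1{s_J}\le\frac4{h^2}+\sum_{j<J:\ 2^jh^2\ge4}2^j\,\mathbb I\{|u_j|\vee|u_j'|<|h|/2\}.$$

By Chebyshev's inequality, the event in the sum has probability at most $\{4/(2^jh^2)\}^2$. Summing the geometric series gives $E[1/s_J]\le12/h^2$. Together these bounds give $E[1/s_J]\le24/(h^2+2^{-J})$.

Finally, $Es_j\le2h^2+6\cdot2^{-j}$ for $j\ge1$. The expected number of values read is $\sum_{j=0}^J2^{j+1}Es_j$, which satisfies the stated bound. □

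#### 7.1.6 Theorem 2

*Proof.* We proceed in two steps: (i) we bound the error from the common sample, and (ii) we bound the error from sequential annotation given that sample.

(i) Lemma 2 gives $\sum_iw_i\le4\ell$ and $N\,\mathrm{tr}\,G\le2n$, so $\sum_i\pi_i\le7n$. For any vector $z$, Cauchy–Schwarz gives $\int(\phi_\omega^\top z)^2d\omega\le\sum_iw_iz_i^2$. Since $\chi=\psi-\phi$,

$$G\preceq2I/N+2\,\mathrm{diag}(w).$$

Let $\Gamma=\mathrm{diag}(\sigma)\,G\,\mathrm{diag}(\sigma)$. The bounds $\sigma_i^2\le N/n$ and $\sigma_i^2w_i\le\ell/n$ imply

$$\|\Gamma\|_{\rm op}\le4\ell/n,\qquad\mathrm{tr}\,\Gamma\le2 .$$

Put $g_\omega=\psi_\omega^\top r$, so that $\int g_\omega^2d\omega=Q\le1$. Also put

$$\tilde g_\omega=\phi_\omega^\top r+k_\omega=g_\omega+\chi_\omega^\top\xi,\qquad\tilde Q=\int\tilde g_\omega^2d\omega .$$

By (2),

$$\tilde Q-B-Q=2\xi^\top\!\int g_\omega\chi_\omega d\omega+\sum_{i\ne j}G_{ij}\xi_i\xi_j-\sum_iG_{ii}r_i\xi_i .$$

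The first term has second moment at most $4Q\|\Gamma\|_{\rm op}$, by Cauchy–Schwarz in $\omega$. The second has second moment at most $2\|\Gamma\|_{\rm op}\mathrm{tr}\,\Gamma$. If $\pi_i<1$, then $G_{ii}\le\pi_i/N$ and $\pi_i\ge n/N$. Hence

$$\sum_{i:\pi_i<1}G_{ii}^2/\pi_i^3\le1/n .$$

This bounds both the second moment of the third term and $\mathrm{Var}\,B$. Moreover $EB=\mathrm{tr}\,\Gamma\le2$. Using $n\ge\ell$, we conclude that

$$E(\tilde Q-B-Q)^2\le C\ell/n,\qquad E\tilde Q^2\le C.\tag{4}$$

(ii) Condition on the common sample. Since $|k_\omega|\le|\tilde g_\omega|+\|\phi_\omega\|_1$, we have $\ell\le\Lambda\le C(\ell+\tilde Q)$. The stream in Step 3 has mean $h=\tilde g_\omega/b_\omega$, and the average of $h^2$ over Step 2 is $\tilde Q/\Lambda$.

By Lemma 3, $\Lambda T$ has conditional mean $\tilde Q$ and conditional second moment at most $24(\Lambda\tilde Q+\Lambda^2/\ell)$. Its conditional expected cost is at most $2+12J+16\tilde Q$. By (4), these two bounds have expectations at most $C\ell$ and $C\log\ell$. Averaging $\lceil n/\log\ell\rceil$ runs therefore costs at most $Cn$ and estimates $\tilde Q$ with mean squared error at most $C\ell\log\ell/n$. Combining this with (4) proves the theorem. □

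### 7.2 Proofs of the Lower Bounds

A factor that is constant on a block does not change $P_0$. A block with at most $q$ factors and at most $K/2$ levels therefore yields an admissible $q$-way study whenever $K\ge4q$. Annotations of known labels carry no information and are ignored below.

#### 7.2.1 Lemma 4

*Proof.* Let $k=\lceil1/\delta\rceil$, so that $N=(2k+1)N_0$. Then $\|r\|^2\le N_0\le\delta N$. The projection is block diagonal, which gives

$$x^\top P^\perp x=N_0(k/2+V)\ge N/8,\qquad\beta=(1+2V/k)^{-1}.$$

On $[0,1/4]$ we have $|d\beta/dV|\ge\delta/3$. Clipping $\hat\beta$ to the range of this map and inverting gives an estimator with $|\hat V-V|\le3|\hat\beta-\beta|/\delta$.

Under either prior, the procedure exceeds $8n$ annotations with probability at most $1/8$. By Pinsker's inequality, the laws of the full transcript are therefore within $1/4+2/8=1/2$ in total variation.

Consider the test that selects the prior whose mean of $V$ is nearer to $\hat V$. Its two error probabilities sum to at least $1/2$. An error under $\Pi_i$ requires $|V-E_iV|\ge\Delta/4$ or $|\hat V-V|\ge\Delta/4$. The first event has probability at most $1/8$ by Chebyshev's inequality. The second thus has probability at least $1/8$ under one of the priors, and hence for some $z$. □

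#### 7.2.2 Proposition 3

*Proof.* For the first bound, let the block be a single cell, so the study has $2q$ levels. Let the labels be iid Bernoulli with parameter $1/4$ or $1/4+\varepsilon$, where $\varepsilon=1/(20\sqrt n)$. The KL divergence after $8n$ annotations is at most $48n\varepsilon^2\le1/8$. Here $V=\bar z(1-\bar z)$, so Lemma 4 applies with $\Delta=\varepsilon/4$ once $N_0$ is large.

For the second bound, we may assume that $K/n$ exceeds a large constant, since otherwise the first bound suffices. Take $m=\lfloor K/2\rfloor$ groups of two records, and fix the annotation probabilities. In at least half of the groups they sum to at most $2n/m$. Each such group is fully annotated with probability at most $(n/m)^2$.

Under $\Pi_0$, all labels are independent fair coins. Under $\Pi_1$, groups remain independent and labels remain marginally fair, but the two labels in each of the selected groups agree with probability $1/2+\varepsilon$. Only fully annotated groups are informative, so the KL divergence is at most $4\varepsilon^2n^2/m$. Choose $\varepsilon^2=(1\wedge m/n^2)/32$.

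Now $V$ is one quarter of the fraction of groups whose labels disagree. Its means differ by at least $\varepsilon/8$, and its variances are at most $1/m$. Since $m/n$ is large, Lemma 4 applies with $\Delta=\varepsilon/8$. □

#### 7.2.3 Lemma 5

*Proof.* We (i) compare the two predictive laws of the next value, (ii) interpret them in an electrical network, (iii) bound the difference of their means along paths, and (iv) control the remaining random factor under adaptive sampling.

(i) Let $\Sigma^\pm$ be the covariance matrices of $Z$, and let $D=\Sigma^+-\Sigma^-$. Then $D_{ef}=-1/L$ if the longest common prefix of $e$ and $f$ has odd length, and $D_{ef}=0$ otherwise.

Suppose that the set $S$ has been read, with $|S|<L$, and that $e\notin S$ is chosen next. Under type $\pm$, the conditional law of $Z_e$ is Gaussian, with mean $m^\pm=\sum_{f\in S}w_f^\pm Z_f$ and variance $v^\pm\in[1,3]$. Extend vectors on $S$ by zero, and put

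$$b^\pm=1_e-w^\pm,\qquad\alpha=(\Sigma^+_{SS})^{-1}Z_S .$$

The vector $\Sigma^\pm b^\pm$ vanishes on $S$ and equals $v^\pm$ at $e$. The vector $\Sigma^+\alpha$ equals $Z$ on $S$ and $m^+$ at $e$. Consequently,

$$m^+-m^-=(b^-)^\top D\alpha,\qquad v^+-v^-=(b^-)^\top Db^+.\tag{5}$$

(ii) Place a resistor $t_{|u|}^\pm$ between each nonroot node $u$ of the binary tree and its parent. Connect the root and each leaf in $S$ to ground by a unit resistor. The grounded Laplacian of this network is the precision matrix of the partial sums $\sum_{u'\preceq u}\zeta_{u'}$ given $Z_S$.

Inject a unit current at $e$. By the Gaussian conditioning formula and the symmetry of the inverse Laplacian, $w_f^\pm$ is the voltage at $f$. It is therefore also the current leaving through the resistor at $f$. Together with the current $w_\varnothing^\pm$ leaving at the root, these numbers form a probability vector. The voltage at $e$ is a conditional variance, and is at most $2$. In particular $\|b^\pm\|_1\le2$, so (5) gives

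$$|v^+-v^-|\le4/L.\tag{6}$$

Call a nonroot node $u$ *active* if some leaf at or below it has been read. Let $c^\pm(u)$ be the effective conductance from the parent of $u$ to ground through the branch containing $u$. It is zero if $u$ is inactive, and lies in $[1/2,2L]$ otherwise. The resistances in the two networks differ by at most a factor of three, so $c^+(u)\le3c^-(u)$. Define

$$\alpha(u)=\sum_{f\succeq u}\alpha_f,\qquad\Xi=\max_{u\text{ active}}\frac{|\alpha(u)|}{\sqrt{c^+(u)}},$$

with $\Xi=0$ if $S$ is empty.

(iii) With the convention $(D\alpha)_\varnothing=0$, equation (5) becomes

$$m^+-m^-=\sum_{f\in S\cup\{\varnothing\}}w_f^-\{(D\alpha)_e-(D\alpha)_f\}.\tag{7}$$

For a leaf $f$, the number $-L(D\alpha)_f$ is a sum over the ancestors of $f$ at odd depth. Each contributes $\alpha(u)$, where $u$ is its child that does not lead to $f$.

Fix $f\in S\cup\{\varnothing\}$, and let $e=u_0,u_1,\dots,u_k=f$ be the path in the tree. For $0<i<k$, let $a_i$ be the conductance from $u_i$ to ground through the branch off this path, in the type $-$ network. Then $a_i\le2L$.

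In $(D\alpha)_e-(D\alpha)_f$, the terms above the last common ancestor cancel. That ancestor contributes at most two terms. Every other term belongs to a branch off the path. Hence

$$|(D\alpha)_e-(D\alpha)_f|\le\frac\Xi L\Big(2\sqrt{2L}+\sum_{0<i<k}\sqrt{3a_i}\Big).\tag{8}$$

Let $Y_i$ be the voltage at $u_i$. Let $I_i\ge0$ and $R_i$ be the current and resistance on the edge from $u_{i-1}$ to $u_i$. For $0<i<k$,

$$I_i=I_{i+1}+a_iY_i,\qquad Y_{i-1}=Y_i+R_iI_i\ge Y_i+R_iI_{i+1}.$$

Multiplying and applying Cauchy–Schwarz gives

$$Y_{i-1}I_i\ge Y_iI_{i+1}\big(1+\sqrt{R_ia_i}\big)^2 .$$

At the two ends, $Y_0I_1\le2$ and $Y_{k-1}I_k\ge(w_f^-)^2$. Therefore $\prod_i(1+\sqrt{R_ia_i})\le\sqrt2/w_f^-$. We have $R_i\ge1/(2L)$ and $R_ia_i\le3$, and $\log(1+s)\ge s/2$ on $[0,\sqrt3]$. It follows that

$$\sum_i\sqrt{a_i}\le2\sqrt{2L}\,\log(\sqrt2/w_f^-).$$

Substitute this into (8) and then (7). The entropy of the exit probabilities is at most $\log(|S|+1)\le\log L$, so

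$$|m^+-m^-|\le C\,\Xi\,\frac{\log L}{\sqrt L}.\tag{9}$$

(iv) Work under type $+$. Index quantities by the number $k$ of values read, and freeze them after $\tau$. Reading $e$ adds $b^+(b^+)^\top/v^+$ to $(\Sigma_{SS}^+)^{-1}$, and adds $b^+(Z_e-m^+)/v^+$ to $\alpha$. Thus $\alpha_k(u)$ has conditionally centered Gaussian increments. Their conditional variances sum to

$$\nu_k(u)=1_u^\top(\Sigma^+_{SS})^{-1}1_u,$$

where $1_u$ indicates the leaves of $S$ below $u$.

This quadratic form is the least value of $\sum(\text{shift})^2/\text{variance}$ over shifts of $(\zeta,\epsilon)$ that change $Z_S$ by $1_u$. Restricting the shifts to the branch containing $u$ gives the Dirichlet problem that defines $c^+(u)$. Hence $\nu_k(u)\le c_k^+(u)$.

Mixing the exponential martingales of $\alpha_k(u)$ over a standard normal parameter, as in Robbins (1970), gives the martingale

$$M_k(u)=\{1+\nu_k(u)\}^{-1/2}\exp\Big(\frac{\alpha_k(u)^2}{2\{1+\nu_k(u)\}}\Big).$$

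It equals one while $u$ is inactive. Let $W_k$ be the sum of $M_k(u)$ over active nodes. Then $W_k$ is the number of active nodes plus $\sum_u\{M_k(u)-1\}$, so $E_+W_k\le L\,E_+\tau$.

For an active node, $1+\nu_k(u)\le3c_k^+(u)$ and $\nu_k(u)\le2L$. Whenever some node is active, therefore,

$$\Xi_k^2\le6\log\big(W_k\sqrt{1+2L}\big)\le C\log L+6W_k/L^2 .$$

Since $\tau\le L$, we obtain $E_+\sum_{k<\tau}\Xi_k^2\le C\log L\cdot E_+\tau$.

The KL divergence between the two predictive laws is at most $C\{(m^+-m^-)^2+(v^+-v^-)^2\}$. The chain rule, (6), and (9) complete the proof. □

#### 7.2.4 Theorem 3

*Proof.* We first compute the residual variance of one diamond, and then combine independent copies.

By induction, each $H_v$ has a height function that is zero at the source and increases by one along each edge. Its source and sink have equal degrees, and every other vertex has equal indegree and outdegree. The parity of the height makes $H_\varnothing$ bipartite, so it is a two-way layout with at most $2^L$ levels.

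In this proof, the gradient of a vertex function along an edge is its value at the head minus its value at the tail. Let $o_e=\pm1$ according to the parity of the height of the tail of $e$. The fixed effects span the entrywise products of $o$ with gradients.

Let $h_v$ equal $1$ on the edges of $H_{v0}$, $-1$ on those of $H_{v1}$, and zero elsewhere. These vectors and the constant vector form an orthogonal basis. They fall into three classes.

- The constant vector is the gradient of the height.
- If $|v|$ is odd, $h_v$ is the gradient of the function that rises with height through $H_{v0}$, falls back to zero through $H_{v1}$, and vanishes elsewhere.
- If $|v|$ is even, $h_v$ has zero divergence at every vertex, and so is orthogonal to all gradients.

Set $s_e=\mathrm{sgn}Z_e$ and $z_e=(1+o_es_e)/2$. Let $\bar s_u$ be the average of $s$ over the leaves below $u$. The fixed effects absorb the constant $1/2$, so the residual variance of one diamond is

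$$V=\frac1{16}\sum_{\substack{j<L\\ j\text{ even}}}2^{-j}\sum_{|v|=j}(\bar s_{v0}-\bar s_{v1})^2 .$$

For two leaves whose longest common prefix has length $j<L$, the arcsine formula gives

$$\rho_j^\pm:=E_\pm[s_es_f]=\frac2\pi\arcsin\frac{1+t_1^\pm+\dots+t_j^\pm}3 .$$

Thus $\rho_j^--\rho_j^+$ is zero for even $j$ and at least $2/(3\pi L)$ for odd $j$. For $|v|=j$ even, $E(\bar s_{v0}-\bar s_{v1})^2=2(E\bar s_{v0}^2-\rho_j)$. Here $E\bar s_{v0}^2$ is a convex combination of $1$ and the $\rho_i$ with $i>j$, with weight $1/2$ on $\rho_{j+1}$. Summing over the $L/2$ even depths gives

$$E_-V-E_+V\ge1/(48\pi).\tag{10}$$

Now let the block consist of $m$ disjoint, independent diamonds. Each has type $-$ with probability $1/2$ under $\Pi_0$ and $1/2+\varepsilon$ under $\Pi_1$, where $\varepsilon\le1/4$. Reveal $Z_e$ whenever $e$ is annotated. This can only increase the KL divergence.

Let $f_j^\pm$ be the Gaussian density of the values read in diamond $j$, and put $B_j=(f_j^--f_j^+)/(f_j^-+f_j^+)$. The likelihood ratio of the transcript is $\prod_j(1+2\varepsilon B_j)$. Under $\Pi_0$, $(1+B_j)/2$ is the posterior probability of type $-$, so $E_0B_j=0$. Since $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$,

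$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4\varepsilon^2\sum_jE_0B_j^2 .$$

Let $\tau_j$ be the number of values read in diamond $j$. Define $B_j'$ in the same way as $B_j$, using only the first $\tau_j\wedge L$ of them. Then $B_j^2\le B_j'^2+\tau_j/L$.

Regard the seed and all other diamonds as external randomization. Reading these first values is then a rule covered by Lemma 5. If $p_\pm$ are its transcript densities,

$$E_0B_j'^2=\frac12\int\frac{(p_--p_+)^2}{p_-+p_+}\le\int(\sqrt{p_-}-\sqrt{p_+})^2\le\mathrm{KL}(p_+\|p_-)\le C\frac{(\log L)^3}LE_0\tau_j .$$

The last step uses $E_0[\tau_j\mid\text{type }+]\le2E_0\tau_j$. Since $\sum_jE_0\tau_j\le n$, the total divergence is at most $C\varepsilon^2n(\log L)^3/L$. It is at most $1/8$ if

$$\varepsilon^2=c\,\Big(1\wedge\frac{L}{n(\log L)^3}\Big).$$

The residual variance of the block is an average of $m$ independent terms, so its variance is at most $1/m$. By (10), its means differ by at least $\Delta=\varepsilon/(48\pi)$. Because $\varepsilon^2\ge c/n$, Lemma 4 applies when $m$ is a sufficiently large constant multiple of $n$.

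Finally, let $L$ be the largest even integer with $m2^L\le K/2$. If $K/n$ exceeds a large constant, then $L\ge4$ and $L\asymp\ell$, which proves the theorem. Otherwise Proposition 3 suffices. □

#### 7.2.5 Lemma 6

*Proof.* We (i) encode short linear equations as gravity layouts, (ii) write the fast Walsh–Hadamard transform with such equations, and (iii) compute the residual sum of squares (RSS).

(i) Consider real variables $f_v$ and equations of two kinds, each with a positive integer multiplicity $w$:

- a *pin* $f_v=t$, with $t\in\{0,1\}$;
- a *gate* $f_{v_1}+\dots+f_{v_k}=0$, with $k\in\{2,3\}$ distinct variables.

Assume that no two variables appear together in more than one gate.

Index both origins and destinations by the variables and an extra symbol $0$. In each period, the observed pairs will form a single cycle in the bipartite origin–destination graph. Let $\eta_{uv}$ be the pair effects. For a cycle of length $2k$, minimizing over the origin-period and destination-period effects leaves an RSS equal to the squared alternating sum of (label $-\,\eta$) around the cycle, divided by $2k$. These sums depend on $\eta$ only through the freely varying contrasts

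$$f_{uv}=\eta_{uv}-\eta_{u0}-\eta_{0v}+\eta_{00}.$$

We identify $f_v$ with $f_{vv}$.

For a pin, create $w$ periods with the cycle $(v,v),(v,0),(0,0),(0,v)$. Label the record $(v,v)$ by $t$ and the others by zero. These periods contribute $w(t-f_v)^2/4$.

For a gate, create $w$ periods with the cycle $(v_1,v_1),(v_1,v_2),(v_2,v_2),\dots,(v_k,v_1)$. For each $h$, with $v_{k+1}=v_1$, create $w$ further periods with the cycle $(v_h,v_{h+1}),(v_h,0),(0,0),(0,v_{h+1})$. All these labels are zero. The contribution is

$$\frac w{2k}\Big(\sum_hf_{v_h}-\sum_hf_{v_hv_{h+1}}\Big)^2+\frac w4\sum_hf_{v_hv_{h+1}}^2 .$$

The contrasts $f_{v_hv_{h+1}}$ occur in no other equation. Minimizing over them leaves $w(\sum_hf_{v_h})^2/(6k)$.

The RSS of the layout is therefore the least weighted sum of squared equation errors. A pin has weight $w/4$, and a gate has weight at least $w/18$. Each equation uses between $4w$ and $18w$ records.

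(ii) Let $H_{ij}=(-1)^{i\cdot j}$. Then $H=H_\lambda\cdots H_1$, where $H_j$ pairs coordinates that differ in bit $j$ and maps $(a,b)$ to $(a+b,a-b)$. In particular, $\|H_j\|_{\rm op}^2=2$.

Let $\mathcal T$ be the set of indices $(a,b)$ with $a\cdot b=0$ in $\mathbb F_2$, so that $|\mathcal T|\ge d/2$. Let $F$ consist of the rows of $H/\sqrt d$ indexed by $\mathcal T$. Summing characters gives

$$U=H\,\mathrm{diag}\{(-1)^{a\cdot b}\}\,H/d .$$

Hence $U$ is symmetric and orthogonal, and $FU=F$. Also $FF^\top=I$.

Introduce layers of variables $f^0,\dots,f^\lambda\in\mathbb R^d$, and impose the following equations.

- Pin $f^0_i=z_i$ for every $i$, with multiplicity $\lambda$.
- For each pair of variables $(a,b)$ in layer $j-1$ that $H_j$ combines, let $(a',b')$ be the corresponding variables in layer $j$, and add an auxiliary variable $\bar b$. Impose the gates $b+\bar b=0$, $a+b+a'=0$, and $a+\bar b+b'=0$, with multiplicity $w_j=\lceil\lambda2^{-j/2}\rceil$.
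- Pin $f^\lambda_i=0$ for $i\in\mathcal T$, with multiplicity one.

No two variables share two gates. Since $\sum_jw_j\le C\lambda$, the number of records satisfies $4d\lambda\le N_0\le Cd\lambda$.

(iii) Let $e^0=z-f^0$, let $e^j$ collect the gate sums in layer $j$, and let $e^*=f^\lambda_{\mathcal T}$. The variables are in bijection with $(e^0,\dots,e^\lambda)$. They satisfy

$$f^j=-H_jf^{j-1}+E_je^j,$$

where $E_j$ sends each triple of gate sums $(e_1,e_2,e_3)$ to $(e_2,e_3-e_1)$. Thus $\|E_j\|_{\rm op}^2=2$. Iterating, and using that $\lambda$ is even, the attainable errors are exactly the solutions of

$$Fz=Fe^0+\sum_{j=1}^\lambda F_je^j+d^{-1/2}e^*,$$

for matrices $F_j$ with $\|F_j\|_{\rm op}^2\le2\cdot2^{\lambda-j}/d=2^{1-j}$.

Let $D_j\preceq(18/w_j)I$ be the diagonal matrix of inverse gate weights in layer $j$. Minimizing the weighted sum of squares under this linear constraint gives $\mathrm{RSS}=(Fz)^\top\Omega^{-1}Fz$, where

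$$\Omega=\frac4\lambda I+\sum_jF_jD_jF_j^\top+\frac4dI .$$

Because $\sum_j2^{-j}/w_j\le C/\lambda$, we have $(4/\lambda)I\preceq\Omega\preceq(C/\lambda)I$. The matrix $\Theta=F^\top\Omega^{-1}F/N_0$ has all the stated properties. □

#### 7.2.6 Theorem 4

*Proof.* Use the block of Lemma 6, with $d$ the largest power of four for which it has at most $K/2$ levels. We may assume that $K$ is large, so that $d\asymp K/\log K$. We may also assume $n\le d/\log d$. In the other cases the claim follows from the first bound of Proposition 3, whose study can be taken to have a gravity layout.

Let $z_i=\mathbb I\{Z_i>0\}$, where $Z\sim N(0,I)$ under $\Pi_0$ and $Z\sim N(0,I+\varepsilon U)$ under $\Pi_1$. Set

$$\varepsilon^2=c_0\Big(1\wedge\frac d{n^2\log d}\Big),$$

with $c_0$ a small absolute constant. In particular, $\varepsilon\le1/2$ and $8\varepsilon n\le\sqrt d$. We verify the three conditions of Lemma 4.

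*Means.* Under both priors $Ez_i=1/2$. All entries of $U$ have absolute value $d^{-1/2}$, and its diagonal is positive. By the arcsine formula,

$$\mathrm{Cov}_1(z)-\mathrm{Cov}_0(z)=\vartheta\,(U-d^{-1/2}I),\qquad\vartheta=\frac{\sqrt d}{2\pi}\arcsin\frac{\varepsilon d^{-1/2}}{1+\varepsilon d^{-1/2}}\ge\frac\varepsilon{3\pi}.$$

Since $\Theta U=\Theta$, we obtain $E_1V-E_0V=\vartheta(1-d^{-1/2})\,\mathrm{tr}\,\Theta\ge c\varepsilon$.

*Variances.* Under either prior, write $Z=Z'+Z''$ with independent Gaussian terms, where $Z''\sim N(0,I/4)$ and $\mathrm{Cov}(Z')\preceq2I$. Given $Z'$, the $z_i$ are independent Bernoulli variables. Their means $\mu_i$ are $1$-Lipschitz functions of $Z_i'$.

Expanding $z^\top\Theta z$ around $\mu$ shows that its conditional variance is at most $Cd\|\Theta\|_{\rm op}^2$. Its conditional mean is $\mu^\top\Theta\mu+\sum_i\Theta_{ii}\mu_i(1-\mu_i)$, whose gradient in $Z'$ has squared norm at most $Cd\|\Theta\|_{\rm op}^2$. The Gaussian Poincaré inequality now gives $\mathrm{Var}\,V\le C/d$. Since $d\varepsilon^2\ge c_0\log d$, the variance condition holds for large $d$.

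*Divergence.* Reveal $Z_i$ whenever a record labeled $z_i$ is annotated, and stop after $8n$ annotations. Suppose that the set $S$ has been read, with $k=|S|<8n$, and let $R=\max_j|U_{jS}Z_S|$. Under $\Pi_1$, a new coordinate $i$ has conditional mean

$$m=\varepsilon U_{iS}Z_S-\varepsilon^2U_{iS}(I+\varepsilon U_{SS})^{-1}U_{SS}Z_S .$$

We have $\|U_{iS}\|=\sqrt{k/d}$, $\|(I+\varepsilon U_{SS})^{-1}\|_{\rm op}\le2$, and $\|U_{SS}Z_S\|\le\sqrt kR$. Hence $|m|\le3\varepsilon R$. The conditional variance $v$ is at least $1/2$, and

$$|v-1|\le\varepsilon d^{-1/2}+2\varepsilon^2k/d\le3\varepsilon d^{-1/2}.$$

Under $\Pi_0$, the new coordinate is standard normal. For each fixed $j$, the process $U_{jS}Z_S$ therefore has conditionally $N(0,1/d)$ increments until the procedure stops. It is sub-Gaussian with variance parameter $8n/d$, so $E_0R^2\le Cn\log d/d$ at every step. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\varepsilon^2n^2\log d/d\le1/8$$

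when $c_0$ is small.

Lemma 4 gives a risk of order at least $\varepsilon^2\asymp1\wedge K/(n^2\log^2K)$. The extra cell in that lemma can be given a new origin, destination, and period, so the study still has a gravity layout. □

### 7.3 Proof of Theorem 1

*Proof.* The lower bounds are Proposition 3 and Theorems 3 and 4, together with $\mathcal R_q^{\rm ind}\ge\mathcal R_q$.

For the upper bounds in (a) and (d), apply Lemma 1 and Proposition 1 to a single independent sample with $\pi_i=1\wedge(nc_i/N+nP_{ii}/K)$. For (b), combine Lemma 1 with the average of $n$ pairs from Proposition 2. For (c), combine Lemma 1 with Theorem 2.

Each of these procedures has budget at most $Cn$. Replacing $n$ by $\lfloor n/C\rfloor$ changes the rates only by constants. The estimator $\hat\beta=0$ has risk at most $1/\gamma$. It supplies the truncation at one, and covers the cases in which $\lfloor n/C\rfloor$ is zero or too small for Theorem 2. □
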